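# Optimal Certified Regression Through Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing converts accuracy under Gaussian noise into accuracy under attack. For regression, smoothing functions have been analyzed one at a time, and the best possible certificate has been unknown. We determine it exactly. Suppose that a base regressor with $t$ outputs lands in an unknown convex region with probability $p$ under noise of level $\sigma$. A defense that keeps the prediction in this region under all perturbations of $\ell_2$ norm at most $r\sigma$ exists if and only if
$$1-p<\eta_t(r):=\mathbb E\,\Phi\big(Z-r\sqrt{1+1/t}\,\big)^t,\qquad Z\sim\mathcal N(0,1).$$
More generally, one defense can bound every convex loss under attack by $\Lambda$ times its trimmed mean under noise if and only if $1-p+\frac1{(t+1)\Lambda}\le\eta_t(r)$. Outputs may be unbounded. The converses cover all randomized white-box defenses that succeed with probability above $t/(t+1)$, in input dimension at least $t$. For $t\ge2$, no smoothing function of independent noisy outputs reaches this limit. We give a black-box defense that reaches it up to any fixed relative slack. For fixed $r$ and slack, it runs in polynomial time and needs $O(t\log(2/\alpha))$ model evaluations for failure probability $\alpha$, in every input dimension.

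## 1 Introduction

Empirical defenses against adversarial examples tend to fall to later attacks, and this has made certified defenses attractive. Randomized smoothing (RS) scales to large models because it only evaluates the model on noisy inputs [1, 2]. In classification it has a canonical form: take a majority vote, and certify the radius $\sigma\Phi^{-1}(p)$ if the correct label has probability $p$ under noise. Multivariate regression has had no such canonical form.

Miri Rekavandi, Ohrimenko and Rubinstein [3] introduced probabilistic certificates for regression. They showed that a single noisy evaluation stays in the user's accepted region with probability $P$ up to radius $\sigma(\Phi^{-1}(p)-\Phi^{-1}(P))$, and they asked how much averaging can add. Their finite-sample answer needs bounded outputs and a widened, or "discounted", accepted region. They left open the choice of smoothing function, unbounded outputs, the joint analysis of several outputs, and other threat models. Later work improved the analysis of particular smoothing functions [4, 5, 6].

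We ask what the best of all defenses can certify from the same information. Our contributions are as follows.

- We find the exact trade-off among the attack radius, the probability of a valid output, the inflation of the loss and the number of outputs (Theorem 1). It gives the optimal joint certified radius (Corollary 1), which for one output is the radius of classification.
- We find the exact trade-off for smoothing functions of independent samples, and show that it is strictly worse whenever there are two or more outputs (Theorem 2).
- We attain the optimal trade-off, up to any fixed slack, with a polynomial-time black-box defense. Its number of evaluations is linear in the output dimension and independent of the input dimension (Theorem 3).
- We find the optimal inflation when the loss is known to be the squared error. It has half the exponent of averaging (Proposition 1).

The argument has three steps. **(i)** Helly's theorem reduces certification to the overlap of $t+1$ noise distributions. **(ii)** A recent comparison theorem for Gaussian maxima identifies the smallest overlap. **(iii)** A random subspace and a cutting-plane method turn the existence proof into an algorithm. Proofs are in the appendices.

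## 2 Preliminaries

**Notation.** A base regressor is any measurable map $f:\mathbb R^d\to\mathbb R^t$. We write $D=t+1$, $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. The standard Gaussian CDF is $\Phi$, and $Z\sim\mathcal N(0,1)$. Throughout, $r>0$, $0<p\le1$, $q=1-p$ and $0<\Lambda<\infty$.

A *loss* is a convex function $\ell:\mathbb R^t\to[0,\infty)$. The ground truth is part of the loss, as in $\ell(v)=\|v-y\|$. The *trimmed mean* of $\ell$ under a law $\mu$ discards the worst fraction $q$ of the outcomes:
$$T_q(\mu,\ell)=\min\Big\{\int\tau\ell\,d\mu\;:\;0\le\tau\le1,\ \int\tau\,d\mu\ge1-q\Big\}.\tag{1}$$
Equivalently, $T_q(\mu,\ell)=\int_0^{1-q}Q$, where $Q$ is the quantile function of $\ell$ under $\mu$.

**Randomized Smoothing.** Let $e\sim\mathcal N(0,\sigma^2I_d)$, and let $\mu_x$ be the law of $f(x+e)$. A *defense* assigns to every $f$ and every input $z$ a possibly random prediction $g(z)\in\mathbb R^t$. It is a *smoothing function* if the law of $g(z)$ is determined by $\mu_z$. Averages, medians and trimmed means of independent noisy outputs are smoothing functions.

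**Threat Model.** The attacker knows $f$ and the defense, but not the defense's fresh randomness. It replaces the clean input $x$ by any $z$ with $\|z-x\|_2\le r\sigma$. The defense sees $z$ and knows the parameters of the certificate. It knows neither $x$ nor the loss.

**Cited Tools.** Besides classical results, we use the following two theorems.

**Fact 1** (Mulgund [7, Theorem 2.1]). *Let $(X_0,\dots,X_t)$ be a centered Gaussian vector with unit variances and covariance $\Sigma\succeq\mathbf 1\mathbf 1^\top/D$. Then $\mathbb P\{\max_jX_j\le c\}\ge\Phi(c)^D$ for every $c$.*

**Fact 2** (Cohen et al. [8, Lemma 1]). *For every matrix with $D$ columns and every $s\ge1$, there are row weights in $[0,1]$, at most $Ds$ of them different from $1$, with the following property. The orthogonal projection onto the column space of the reweighted matrix has all diagonal entries (leverage scores) at most $1/s$.*

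## 3 Optimal Robustness Certification for Regression

We use the joint form of the certificate in [3], together with a stronger notion that also controls the size of the error.

**Definition 1:** (Region and Loss Certificates). *Consider the following requirements, for all $f$ and all $x,z$ with $\|z-x\|_2\le r\sigma$.*

*A defense has an $(r,p)$ region certificate with probability $P$ if, for every closed convex set $K$,*
$$\mu_x(K)\ge p\quad\Longrightarrow\quad\mathbb P\{g(z)\in K\}\ge P.$$
*It has an $(r,p,\Lambda)$ loss certificate with probability $P$ if, for every loss $\ell$,*
$$\mathbb P\{\ell(g(z))\le\Lambda\,T_q(\mu_x,\ell)\}\ge P.$$

**Remark 1:** A loss certificate implies a region certificate, because $\ell=\operatorname{dist}(\cdot,K)$ has trimmed mean zero. The region is not widened. The premise $\mu_x(K)\ge p$ can be checked with a Clopper–Pearson bound, as in [3].

### 3.1 The Optimal Certificate

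See Appendix A for proofs of the results in this subsection.

**Theorem 1:** (Optimal Certification Against $\ell_2$-Bounded Attack). *Let $d\ge t$ and $t/(t+1)<P\le1$. A defense with an $(r,p,\Lambda)$ loss certificate with probability $P$ exists if and only if*
$$1-p+\frac1{(t+1)\Lambda}\;\le\;\eta_t(r)=\mathbb E\,\Phi\big(Z-r\sqrt{1+1/t}\,\big)^t.\tag{2}$$
*If (2) holds, a deterministic defense with this certificate exists in every input dimension.*

**Corollary 1:** (Optimal Joint Radius). *For the same $d$ and $P$, a defense with an $(r,p)$ region certificate exists if and only if $1-p<\eta_t(r)$. The condition remains necessary if the accepted regions are known to be Euclidean balls of a given radius $\epsilon_y>0$.*

These results have several consequences.

**The certified radius.** The function $\eta_t$ decreases from $1/(t+1)$ to $0$. Joint certification therefore requires $p>t/(t+1)$, which is $6/7$ for a six-parameter camera pose. For $t/(t+1)<p<1$, the supremum of the certifiable radii is $\sigma r_*$, where $\eta_t(r_*)=1-p$. It does not shrink as $P\to1$.

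**Confident models pay almost nothing for a joint certificate.** Since $\eta_1(r)=\Phi(-r)$, one output gives $r_*=\Phi^{-1}(p)$. For every fixed $t$,
$$\Phi^{-1}(p)-r_*\to0\qquad\text{as }p\to1.\tag{3}$$

**All convex losses at once.** For $p=1$, the optimal factor satisfies
$$\Lambda_*=\frac1{(t+1)\eta_t(r)}\le\exp\Big(\frac{r^2}2+r\sqrt{2\log(t+1)}\Big).\tag{4}$$
This is $t^{o(1)}$ for fixed $r$. The familiar rules are far from it:

- Averaging has no finite factor even for absolute error, because Gaussian likelihood ratios are unbounded.
- Coordinatewise medians and trimmed means have no finite factor for $t\ge3$. On the uniform law over the standard basis, they leave the hyperplane that contains every output.
- The Tukey median needs a factor of at least $t+1$. Put mass slightly above $1/(t+1)$ on one vertex of a simplex, and split the rest equally among the other vertices. The median is the heavy vertex, where the absolute value of its barycentric coordinate is nearly $t+1$ times its mean.

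**Groups and general dissimilarities.** Suppose the accepted regions come from a family of compact sets whose largest minimal subfamily with empty intersection has $h$ members, where $2\le h<\infty$. Then Corollary 1 holds for this family with $t$ replaced by $h-1$. In particular, if outputs are certified in disjoint groups with convex regions, only the size of the largest group matters.

**Other threat models.** Give each clean input $x$ an arbitrary noise law $\nu_x$, all dominated by one measure. Let $X(z)$ be the set of clean inputs from which the attacker can reach $z$. For $P>t/(t+1)$, the infimum of the achievable factors $\Lambda$ at $z$ is the reciprocal of
$$\inf\ \sum_{j=0}^t\big(\nu_{x_j}(B_j)-q\big)_+,\tag{5}$$
taken over $x_0,\dots,x_t\in X(z)$ and measurable partitions $B_0,\dots,B_t$ of the input space.

## 4 Attaining the Certificate Through Randomized Smoothing

The defense in Theorem 1 inspects all of $f$. We now determine what can be done with samples.

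### 4.1 Smoothing with Independent Noise

Define
$$\zeta=\Phi^{-1}(1/D),\qquad\eta_t^\circ(r)=\Phi(\zeta-r),\qquad\lambda=\exp(r\zeta-r^2/2).$$
See Appendix B for a proof of the following result.

**Theorem 2:** (Optimal Smoothing Functions). *Let $P>t/(t+1)$.*

1. *A smoothing function with an $(r,p,\Lambda)$ loss certificate exists if and only if $q+\frac1{D\Lambda}\le\eta_t^\circ(r)$. One with an $(r,p)$ region certificate exists if and only if $q<\eta_t^\circ(r)$.*
2. *These conditions remain necessary if, for some fixed $n$ and every $d$, the certificate is attained by a defense that sees only $n$ independent pairs $(e_i,f(z+e_i))$.*
3. *We have $\eta_1^\circ=\eta_1$, and $\eta_t^\circ(r)<\eta_t(r)$ for $t\ge2$. For fixed $r$, both $D\eta_t^\circ(r)/\lambda$ and $D\eta_t(r)/\lambda$ tend to $1$ as $t\to\infty$.*

**Remark 2:** The best radius of a smoothing function is thus $\sigma\big(\Phi^{-1}(p)-\Phi^{-1}(\tfrac t{t+1})\big)$. By (3), the optimal defense recovers the entire subtracted term as $p\to1$. For six outputs this term is about $1.07\sigma$. By part 2, a defense with a dimension-free budget cannot recover any of it from independent noise.

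### 4.2 An Optimal Black-Box Defense

In the next result, model outputs are rational vectors, and sampling and arithmetic on the noise have unit cost. See Appendix C for a proof.

**Theorem 3:** (Finite-Sample Optimal Certification). *Fix $r>0$ and $\gamma\in(0,1)$. There is a constant $C=C(r,\gamma)$ such that, whenever*
$$1-p+\frac1{(t+1)\Lambda}\le(1-\gamma)\,\eta_t(r)\tag{6}$$
*and $0<\alpha<1$, a black-box defense has an $(r,p,\Lambda)$ loss certificate with probability $1-\alpha$. It makes at most $Ct\log(2/\alpha)$ nonadaptive evaluations of $f$. Its running time is polynomial in $d$, $t$, $\log(1/\alpha)$ and the bit length of the outputs.*

For bounded $t$, the defense draws correlated noise from random subspaces of constant dimension. In such a subspace it can list every essentially different position of the clean input. For large $t$, independent noise suffices, and the difficulty is computational. The prediction must be close to a well-spread average of the valid samples, whichever samples those are. We compute it by bounding leverage scores, so that every harmful set of outliers has many members in one of a few small candidate sets.

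### 4.3 Noise-Augmented Training and Squared Error

Training with Gaussian augmentation, as suggested in [3], minimizes $\mathbb E\,\ell(f(x+e))$. Theorem 1 turns this objective into the bound
$$\sup_{\|z-x\|_2\le r\sigma}\ell(g(z))\le\Lambda_*\,\mathbb E\,\ell(f(x+e)).$$
If the loss is known to be the squared error, the dependence on $t$ disappears. See Appendix D for a proof.

**Proposition 1:** (Optimal Certification of Squared Error). *Let $p=1$ and $P>1/2$, and restrict the losses to $\|\cdot-y\|_2^2$ with $y\in\mathbb R^t$. For all $d$ and $t$, the smallest factor achieved by any defense is*
$$\Lambda_2=\frac{\exp(r^2/2)}{\mathbb E\operatorname{sech}(rZ)}.$$
*The smallest factor for the average $g(z)=\mathbb Ef(z+e)$ is $\exp(r^2)$.*

Since $\Lambda_2\sim\sqrt{2/\pi}\,r\exp(r^2/2)$ as $r\to\infty$, averaging gives up a factor approaching $\sqrt2$ in radius.

## 5 Related Works

Median smoothing [9] and $\alpha$-trimmed smoothing [4] allow unbounded outputs, but aggregate coordinate by coordinate. Recent work adds higher-order information for scalar averages [5] and clustering for multimodal outputs [6]. Center smoothing [10] treats outputs jointly in a known metric, at the price of enlarging the output ball by a factor of at least two. Each of these works analyzes a given rule. Our converse covers all rules, for certificates based on $p$ or on the trimmed loss.

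The region part of Theorem 2 is attained by a classical centerpoint [11]. Its Helly argument also underlies Byzantine vector consensus [12]. For losses we intersect sets of bounded-weight averages, which are the zonoid regions of [13]. The overlap in Lemma 2 is the Doeblin coefficient, or the error of hypothesis exclusion [14]. Its evaluation uses Mulgund's theorem and his device of adding a common Gaussian variable [7]. He applies them to decoding, while we need exclusion. The two-point reduction in Proposition 1 parallels the one for strong data processing constants [15].

Isotropic rescaling was used to approximate centerpoints in [16, 17], and combining deep points of small samples appears in [18, 19]. Exact Tverberg partitions, and hence centerpoints, can now be computed in expected polynomial time [20]. We claim nothing new about centerpoints, which can lose a factor $t+1$ in a convex loss. We use the ellipsoid method in the round-or-cut manner of [21]. The normalized random subspace comes from [22].

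## 6 Conclusion

One inequality describes which certificates are possible for multivariate regression under Gaussian noise, and a black-box defense approaches its boundary in polynomial time. The algorithm is a theoretical one: its constants and its exponent grow quickly as the slack decreases, and we have not tested it experimentally. The exact radius remains open for $P\le t/(t+1)$, and for a known norm with an arbitrary prescribed discount.

## A Proof of the Optimal Certificate

In all appendices we translate and rescale so that $z=0$ and $\sigma=1$. Write $\eta=\eta_t(r)$, $\eta^\circ=\eta_t^\circ(r)$ and
$$W_x(e)=\exp\big(\langle x,e\rangle-\|x\|^2/2\big).$$
Then $\mathbb EF(x+e)=\mathbb E[W_x(e)F(e)]$, and $\mathbb EW_x^2\le\exp(r^2)$ for $\|x\|\le r$. We need three lemmas.

**Lemma 1:** (A Common Prediction). *Let $F$ be a measurable map from a measure space to $\mathbb R^t$, let $\mathcal C$ be a family of nonnegative integrable functions, and let $\kappa>0$. Suppose there is $M$ such that, for all $c_0,\dots,c_t\in\mathcal C$,*
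$$\int\min(c_0,\dots,c_t)\ge\kappa,\qquad\int_{\{\|F\|\le M\}}\min(c_1,\dots,c_t)\ge\kappa.$$
*Then some $g\in\mathbb R^t$ satisfies $\kappa\,\ell(g)\le\int c\,\ell(F)$ for every $c\in\mathcal C$ and every loss $\ell$.*

*Proof.* Consider the ball $\{\|v\|\le M\}$ and the closed convex sets $K_{c,\ell}=\{v:\kappa\ell(v)\le\int c\,\ell(F)\}$ for which the integral is finite. The ball is compact, so by Helly's theorem it suffices to show that any $D$ of these sets meet.

Take sets $K_{c_j,\ell_j}$ for $j=0,\dots,t$, and normalize $\min_jc_j$ to a probability density. Under this density, the vector $(\ell_j(F))_j$ is integrable. It takes values in the convex set
$$\{a\in\mathbb R^D:\text{ some }v\text{ has }\ell_j(v)\le a_j\text{ for all }j\}.$$
In finite dimension, the mean of such a vector lies in the same convex set. The $j$th coordinate of the mean is at most $\kappa^{-1}\int c_j\ell_j(F)$, so the sets meet.

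For the ball and $t$ other sets, take the mean of $F$ under the density proportional to $\mathbf 1_{\{\|F\|\le M\}}\min(c_1,\dots,c_t)$, and apply Jensen's inequality. ∎

**Lemma 2:** (Smallest Gaussian Overlap). *If $x_0,\dots,x_t$ have norm at most $r$, in any dimension, then $\mathbb E\min_jW_{x_j}\ge D\eta$. Equality holds for a regular simplex centered at $0$ with circumradius $r$. For $t$ points, the infimum of the same expectation is strictly larger than $D\eta$.*

*Proof.* Append to $x_j$ the coordinate $(r^2-\|x_j\|^2)^{1/2}$. This multiplies $W_{x_j}$ by a mean-one function of a new noise coordinate. Conditioning on the old coordinates shows that the expected minimum does not increase. So we may assume $\|x_j\|=r$.

Put $\xi_j=-\langle x_j,e\rangle/r$ and $\rho=r\sqrt{D/t}$. Let $X_j=\sqrt{t/D}\,\xi_j+Z/\sqrt D$, with $Z$ independent of $e$. Since $\rho X_j=r\xi_j+rZ/\sqrt t$,
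$$\mathbb E\min_jW_{x_j}=\mathbb E\exp\big(-r\max_j\xi_j-r^2/2\big)=\mathbb E\exp\big(-\rho\max_jX_j-\rho^2/2\big).\tag{7}$$
The vector $X$ satisfies the hypothesis of Fact 1, and the last integrand decreases in $\max_jX_j$. With $\varphi=\Phi'$, the value of (7) is therefore at least
$$D\int\exp(-\rho u-\rho^2/2)\,\varphi(u)\Phi(u)^t\,du=D\int\varphi(u+\rho)\Phi(u)^t\,du=D\eta.$$
For the regular simplex, $\mathbb E\xi_i\xi_j=-1/t$ for $i\ne j$. The $X_j$ are then independent, and equality holds.

For $t=1$, the last claim reads $1>2\Phi(-r)$. For $t\ge2$, the first part shows that a regular simplex minimizes the overlap of $t$ points. Add to it an orthogonal point of norm $r$. The new likelihood ratio is independent of the others and can be arbitrarily small. The overlap thus strictly decreases, and it is still at least $D\eta$. ∎

For the converse, let $u_0,\dots,u_t$ be the unit vertices of a centered regular simplex in $\mathbb R^t$. Choose $L>\epsilon_y$ with $L\sqrt{1-t^{-2}}\le\epsilon_y$, and put $v_j=-Lu_j/t$.

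**Lemma 3:** (Obstruction). *Let $P>t/D$. For $j=0,\dots,t$, let $f_j$ take values in $\{v_0,\dots,v_t\}$, let $\|x_j\|\le r$, and suppose $\mathbb P\{f_j(x_j+e)=v_j\}=\omega$. Suppose that $g(0)$ has the same law for all the $f_j$. Then a loss certificate forces $q+\frac1{D\Lambda}\le\omega$, and a region certificate for balls of radius $\epsilon_y$ forces $q<\omega$.*

*Proof.* Since $D(1-P)<1$, the guarantees for the $D$ instances hold simultaneously at some point $g$.

Let $b_j$ be the barycentric coordinates with respect to the $v_j$. In instance $j$, the loss $|b_j|$ has trimmed mean $(\omega-q)_+$. A loss certificate therefore gives
$$1\le\sum_j|b_j(g)|\le D\Lambda(\omega-q)_+.$$

Let $K_j$ be the ball with center $Lu_j$ and radius $\epsilon_y$. For $i\ne j$ we have $\|v_i-Lu_j\|=L\sqrt{1-t^{-2}}$, so $v_i\in K_j$. If $q\ge\omega$, a region certificate gives $g\in\bigcap_jK_j$. This is impossible, because the centers have circumradius $L>\epsilon_y$. ∎

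*Proof of Theorem 1 and Corollary 1.* Assume (2), and put $\kappa=D(\eta-q)\ge1/\Lambda$. Apply Lemma 1 on Gaussian space with $F=f$. The family $\mathcal C$ consists of the functions $\tau(f)W_x$ with $\|x\|\le r$ and $\tau$ admissible in (1) for $\mu_x$. We have
$$\min_j\tau_j(f)W_{x_j}\ge\min_jW_{x_j}-\sum_j\big(1-\tau_j(f)\big)W_{x_j},$$
and each subtracted term has mean at most $q$. By Lemma 2, any $D$ members overlap by at least $\kappa$, and any $t$ members by at least some fixed $\kappa'>\kappa$. Restricting to $\{\|f\|\le M\}$ loses at most $\exp(r^2/2)\,\mathbb P\{\|f(e)\|>M\}^{1/2}$, which is below $\kappa'-\kappa$ for large $M$. Lemma 1 now gives the deterministic defense. If $q<\eta$, then (2) holds for some $\Lambda$, and Remark 1 gives the region certificate.

Conversely, let $x_j=ru_j\in\mathbb R^t\subseteq\mathbb R^d$. Let $B_j$ be the cone on which $W_{x_j}$ is the smallest likelihood ratio, breaking ties by index. By symmetry and Lemma 2,
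$$\mathbb P\{x_j+e\in B_j\}=\frac1D\,\mathbb E\min_iW_{x_i}=\eta.\tag{8}$$
Define $f=v_j$ on $B_j$, and apply Lemma 3 with every $f_j$ equal to $f$. ∎

*Proof of the consequences.* The cone $B_0$ lies in $\{w:\langle x_0,w\rangle\le0\}$, so (8) gives $\eta\le\Phi(-r)$. In dimension $t$, integrating only over $B_0\cap\{\|w\|\le1/r\}$ gives $\eta\ge c_tr^{-t}\exp(-r^2/2)$ for $r\ge1$, with $c_t>0$. Put $a=\Phi^{-1}(p)$. Since $1-p\le\exp(-a^2/2)$, we get $0\le a^2-r_*^2\le2t\log a+O_t(1)$ as $p\to1$. This proves (3).

Inequality (4) follows from (7), Jensen's inequality and $\mathbb E\max_j\xi_j\le\sqrt{2\log D}$.

For a general family of regions, suppose $q<\eta_{h-1}(r)$. Any $h$ regions that satisfy the premise have weights $\mathbf 1_K(f)W_x$ with positive overlap, so they share a value of $f$. By the definition of $h$ and compactness, all such regions share a point. For the converse, take a minimal subfamily of size $h$ with empty intersection. In the construction above, choose $v_j$ in all of its members except the $j$th.

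Finally, let $\kappa$ denote (5). Given $D$ trimmed densities, partition the space according to which is smallest. This shows that their overlap is at least $\kappa$. For any smaller constant, the second hypothesis of Lemma 1 follows by adding one fixed density $c_0$ to the minimum and making $\int_{\{\|f\|>M\}}c_0$ small. Conversely, the regressor equal to $v_j$ on $B_j$, with the losses $|b_j|$, forces $1\le\Lambda\sum_j(\nu_{x_j}(B_j)-q)_+$. ∎

## B Proof of the Optimal Certificate for Smoothing Functions

**Lemma 4:** (Transfer to the Attacked Input). *Let $q<\eta^\circ$ and $u=1/D-(\eta^\circ-q)/\lambda$. Then $0<u<1/D$, and for all $\|x\|\le r$ and all losses,*
$$T_u(\mu_0,\ell)\le T_q(\mu_x,\ell)/\lambda.$$

*Proof.* Appending a coordinate as in Lemma 2 and using Jensen's inequality shows that $\mathbb E(1-W_x/\lambda)_+$ is largest when $\|x\|=r$. There it equals $\Phi(\zeta)-\Phi(\zeta-r)/\lambda=1/D-\eta^\circ/\lambda$, and it is positive. Hence $u>0$.

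Let $\tau$ be optimal for $T_q(\mu_x,\ell)$, and put $c=\tau(f)\min(W_x/\lambda,1)$. Then $0\le c\le1$ and
$$\mathbb Ec\ge1-\mathbb E(1-W_x/\lambda)_+-q/\lambda\ge1-u,\qquad\mathbb E[c\,\ell(f)]\le T_q(\mu_x,\ell)/\lambda.$$
The conditional expectation of $c$ given $f(e)$ is admissible for $T_u(\mu_0,\ell)$. ∎

*Proof of Theorem 2.* **Part 1.** Apply Lemma 1 on $(\mathbb R^t,\mu_0)$ to the identity map and all weights $0\le\tau\le1$ of mean at least $1-u$. Both hypotheses hold with $\kappa=1-Du$ once $\mu_0\{\|v\|>M\}\le u$. The resulting point depends only on $\mu_0$. By Lemma 4,
$$\ell(g)\le\frac{T_u(\mu_0,\ell)}{1-Du}\le\frac{T_q(\mu_x,\ell)}{D(\eta^\circ-q)}.$$
This proves sufficiency.

For necessity, fix a unit vector $a$. Cut $\mathbb R^d$ into $D$ slabs orthogonal to $a$, each of Gaussian measure $1/D$. Let $f_j$ equal $v_j$ on the slab $\{\langle a,w\rangle\le\zeta\}$, and assign the other vertices one-to-one to the other slabs. Every $f_j(e)$ is uniform on the vertices. Lemma 3 applies with $x_j=ra$ and $\omega=\eta^\circ$.

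**Part 2.** Take $a=\Gamma/\|\Gamma\|$ with $\Gamma\sim\mathcal N(0,I_d)$. As $d\to\infty$, the Gram matrix of the $e_i/\sqrt d$ tends to $I_n$ and $\|\Gamma\|/\sqrt d\to1$, both in probability. So, given the $e_i$, each of the $D^n$ possible output sequences has conditional probability tending to $D^{-n}$ in probability. After averaging over $a$, the views of the defense for different $j$ are within $o(1)$ in total variation. The union bound in Lemma 3 is strict, so it still applies for large $d$.

**Part 3.** The identity for $t=1$ is immediate. By the Neyman–Pearson lemma, the minimum of $\mathbb P\{x_0+e\in B\}$ over sets of Gaussian measure $1/D$ is $\eta^\circ$. Up to null sets, only the halfspace $\{\langle x_0,w\rangle\le r\zeta\}$ attains it. For $t\ge2$ this halfspace misses a neighborhood of $0$, so it differs from the cone $B_0$, which also has measure $1/D$. By (8), $\eta>\eta^\circ$.

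Now let $t\to\infty$, and put $b=-\zeta\sim\sqrt{2\log t}$. Then
$$D\eta^\circ/\lambda=\mathbb E[\exp(-r(Z-b))\mid Z>b]\to1.$$
If $M_D$ is the maximum of $D$ independent standard Gaussians, (7) gives
$$D\eta/\lambda=\exp\big((r^2-\rho^2)/2+(r-\rho)b\big)\,\mathbb E\exp(-\rho(M_D-b)).$$
The first factor tends to $1$ because $\rho-r=O(1/t)$. Also $M_D-b\to0$ in probability, and Gaussian concentration of $M_D$ about its median gives uniform integrability. So the second factor tends to $1$. ∎

## C Proof of Finite-Sample Optimal Certification

### C.1 A Robust Form of Jensen's Inequality

**Lemma 5:** *Fix a rational $\varepsilon\in(0,1]$. Let $y_1,\dots,y_n\in\mathbb Q^t$, and let $k,s\ge1$ be integers with $s\ge\varepsilon k$ and $N=n-D(k+s)>0$. One can compute a point $g$ such that*
$$N\ell(g)\le(1+\varepsilon)\sum_{i\notin B}\ell(y_i)\quad\text{for every loss }\ell\text{ and every }B\subseteq[n]\text{ with }|B|\le k.\tag{9}$$
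*The time is polynomial in the input length and $2^k$. If $\varepsilon s>4k$, it is polynomial in the input length alone.*

*Proof.* Put $\bar y_i=(1,y_i)$ and $\theta=\varepsilon/(8k)$. For $S\subseteq[n]$, let $\mathcal Z(S)$ be the set of $g$ for which there are $w\in[0,1]^n$ and $A\in\mathbb R^{n\times n}$ such that $w_i$ and the $i$th row of $A$ vanish for $i\in S$, and, for all $i$ and $j$,
$$\sum_lw_l\bar y_l=N(1,g),\qquad w_i\bar y_i=\sum_lA_{il}\bar y_l,\tag{10}$$
$$|A_{ij}|\le\frac{w_j}s,\qquad\sum_l\big(|A_{lj}|-\theta w_j\big)_+\le\frac{w_j}{s\theta}.\tag{11}$$
Each $\mathcal Z(S)$ is the projection of a rational polytope of polynomial size. Let $\mathcal W=\bigcap_{|S|\le k}\mathcal Z(S)$.

*Step 1: $\mathcal W$ is nonempty.* By Helly's theorem, it suffices to treat $D$ sets $S$. At least $n-Dk$ indices lie outside their union. Apply Fact 2 to the corresponding rows $\bar y_i$, and give all other rows weight zero. The weights sum to at least $N$. Scale them to sum to $N$, which does not change the column space.

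Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $w_i\bar y_i$. Put $A_{ij}=\Pi_{ij}w_j$ and $g=\sum_iw_iy_i/N$. Row $i$ of $A$ vanishes when $w_i=0$, and (10) holds because $\Pi$ fixes the columns. Moreover,
$$|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le\frac1s,\qquad\sum_i\big(|\Pi_{ij}|-\theta\big)_+\le\frac1\theta\sum_i\Pi_{ij}^2=\frac{\Pi_{jj}}\theta.$$
These give (11), so $g$ lies in all $D$ sets.

*Step 2: a bounded search.* Given a candidate $g$, start at $S=\emptyset$. At a node $S$, test whether $g\in\mathcal Z(S)$ by linear programming. If not, duality gives a hyperplane that separates $g$ from $\mathcal Z(S)\supseteq\mathcal W$, and we stop. Otherwise take a witness $(w,A)$ and put
$$U_j=\{i:|A_{ij}|>2\theta w_j\}.$$
Each $U_j$ is disjoint from $S$, and (11) gives $|U_j|\le1/(s\theta^2)\le64k/\varepsilon^3$.

Let $h=\lceil\varepsilon s/4\rceil$. If $|S|+h\le k$, visit $S\cup S'$ for every $j$ and every $h$-element subset $S'\subseteq U_j$. The depth is at most $k/h\le4/\varepsilon^2$, so there are $(n2^k)^{O_\varepsilon(1)}$ nodes. If $\varepsilon s>4k$, only the root is visited.

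*Step 3: if the search finds no hyperplane, then (9) holds.* Suppose that $(\ell,B)$ violates (9). Let $S$ be a largest visited subset of $B$, with witness $(w,A)$. Take an affine function $b\le\ell$ with $b(g)=\ell(g)$, and put $\beta_i=w_ib(y_i)$. Define
$$P_B=\sum_{i\in B}(\beta_i)_+,\qquad P_G=\sum_{i\notin B}(\beta_i)_+,\qquad M=\sum_i(-\beta_i)_+.$$
Since $(\beta_i)_+\le\ell(y_i)$, the first equation of (10) gives
$$P_B+P_G-M=N\ell(g)>(1+\varepsilon)P_G.$$
Thus $P_B>\varepsilon(P_G+M)$, and so $\sum_{i\in B}|\beta_i|>\frac\varepsilon2\|\beta\|_1$.

Columns with $w_j=0$ vanish by (11). The second equation of (10) therefore gives $\beta_i=\sum_{j:w_j>0}(A_{ij}/w_j)\beta_j$. Hence some $j$ with $w_j>0$ satisfies
$$\sum_{i\in B}|A_{ij}|>\varepsilon w_j/2.$$
Indices outside $U_j$ contribute at most $2\theta kw_j=\varepsilon w_j/4$, and each index contributes at most $w_j/s$. So $|U_j\cap B|\ge h$. The search then visits a larger subset of $B$, which is a contradiction.

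*Step 4: finding a candidate.* The nonempty polytope $\mathcal W$ is described by inequalities of polynomial bit length each. Given a separation oracle, the ellipsoid method finds a point in such a polytope in polynomial time, even if it is not full-dimensional [23, Theorem 6.4.1]. Answer the oracle calls by Step 2, and stop as soon as the search finds no hyperplane. Until then, all answers are valid for $\mathcal W$. So we either stop or obtain a point of $\mathcal W$, on which the search also finds no hyperplane. Step 3 applies in both cases. ∎

### C.2 Sampling and Amplification

**Lemma 6:** *Let $0\le u\le1/D$ and $0<\varepsilon\le1/2$. Let $\hat\mu$ be the empirical law of $n\ge5D\varepsilon^{-3}\log(2/\alpha)$ independent draws from $\mu$. For each loss, with probability at least $1-\alpha$,*
$$T_{u+2\varepsilon/D}(\hat\mu,\ell)\le(1+\varepsilon)T_u(\mu,\ell).$$

*Proof.* Assume $T=T_u(\mu,\ell)<\infty$. Write the sampled losses as $Q(U_i)$ with $U_i$ uniform, and put $u'=u+\varepsilon/D$. Monotonicity gives $Q(1-u')\le DT/\varepsilon$. The variables $Q(U_i)\mathbf 1\{U_i\le1-u'\}$ thus lie in $[0,DT/\varepsilon]$ and have mean at most $T$. By the Chernoff bound, their average exceeds $(1+\varepsilon)T$ with probability at most $\exp(-n\varepsilon^3/(3D))$. By Bernstein's inequality, the fraction of indices with $U_i>1-u'$ exceeds $u'+\varepsilon/D$ with probability at most $\exp(-n\varepsilon^2/(5D))$. Discard these indices. ∎

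**Lemma 7:** *Suppose a procedure returns a rational point that lies in an unknown closed convex set $K$ with probability at least $1-1/(20D)$. From $O(D\log(2/\alpha))$ independent runs, one can compute in polynomial time a point that lies in $K$ with probability at least $1-\alpha$.*

*Proof.* Put $k=\lceil6\log(2/\alpha)\rceil$ and make $10Dk$ runs. At most $k/2$ fail in expectation, so more than $k$ fail with probability at most $\exp(-k/6)\le\alpha$. Apply Lemma 5 with $\varepsilon=1$ and $s=5k$, and use (9) with $\ell=\operatorname{dist}(\cdot,K)$. ∎

To prove Theorem 3, fix $f$, a clean input with $\|x\|\le r$, and a loss with $T=T_q(\mu_x,\ell)<\infty$. The target is the closed convex set $K=\{v:\ell(v)\le\Lambda T\}$. We may assume that $\gamma$ is rational. By part 3 of Theorem 2, there is $t_0=t_0(r,\gamma)$ such that
$$\eta^\circ\ge(1-\gamma/2)\eta\quad\text{and}\quad D\eta^\circ\ge\lambda/2\qquad\text{for all }t>t_0.$$

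### C.3 Many Outputs

Let $t>t_0$ and $\varepsilon=\gamma/60$. Condition (6) gives $q+\frac1{D\Lambda}\le(1-\gamma/2)\eta^\circ$. Take $u$ from Lemma 4, rounded up by at most $\varepsilon/D$ to a rational number. Then
$$T_u(\mu_0,\ell)\le T/\lambda,\qquad1-Du\ge\frac1{\lambda\Lambda}+14\varepsilon.\tag{12}$$

Evaluate $f$ at $O_\gamma(D\log(2/\alpha))$ independent noisy inputs, and let $\hat\mu$ be the empirical law of the outputs. These are the only model evaluations. By Lemma 6, with probability at least $1-\alpha/2$,
$$T_{u+2\varepsilon/D}(\hat\mu,\ell)\le(1+\varepsilon)T/\lambda.$$
Condition on such a $\hat\mu$.

One run resamples $n=\lceil5D\varepsilon^{-3}\log(40D)\rceil$ points from $\hat\mu$ and applies Lemma 5 with
$$k=\lceil n(u+4\varepsilon/D)\rceil,\qquad s=\lceil\varepsilon n/D\rceil.$$
Here $N\ge n(1-Du-6\varepsilon)>0$. Hence $k\le n/D=O_\gamma(\log D)$ and $s\ge\varepsilon k$, so the run takes polynomial time. By Lemma 6 and (9), with probability at least $1-1/(20D)$ its output satisfies
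$$\ell(g)\le\frac{(1+\varepsilon)^3}{1-Du-6\varepsilon}\cdot\frac T\lambda\le\Lambda T.$$
The last step uses (12), together with $(1+\varepsilon)^3\le1+7\varepsilon$ and $\lambda\Lambda\ge1$. Lemma 7, with failure probability $\alpha/2$, completes this case.

### C.4 Few Outputs

Let $t\le t_0$ and $\varepsilon=\gamma\eta/10$. By Lemma 7, it suffices to give a procedure with a bounded number of evaluations that lands in $K$ with probability at least $1-1/(20D)$. The integers $m$ and $n$ below depend only on $t$, $r$ and $\gamma$.

**The procedure.** Let $\Xi$ be a finite $1/m$-net inside the ball of radius $r$ in $\mathbb R^m$. For each $\xi\in\Xi$, fix a step function $V_\xi$ with finitely many nonnegative rational values such that $\mathbb E|V_\xi(a)-W_\xi(a)|\le\varepsilon$ for $a\sim\mathcal N(0,I_m)$. Choose rationals $q'$ and $\kappa$ of bounded bit length with
$$q+5\varepsilon\le q'\le q+6\varepsilon,\qquad D(\eta-q-9\varepsilon)\le\kappa\le D(\eta-q-8\varepsilon).$$
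Condition (6) gives $\Lambda\ge1$ and $\kappa\ge1/\Lambda+D\varepsilon\ge(1+\varepsilon)/\Lambda$.

Draw a $d\times m$ standard Gaussian matrix $G$ and independent $a_1,\dots,a_n\sim\mathcal N(0,I_m)$. Evaluate
$$y_i=f(e_i),\qquad e_i=Ga_i/\|a_i\|.$$
Writing $\operatorname{av}$ for the average over $i\in[n]$, define
$$\mathcal C_\xi=\big\{c:\ 0\le c_i\le V_\xi(a_i),\ \operatorname{av}(V_\xi(a_i)-c_i)\le q'\big\},$$
$$\mathcal Y(c)=\big\{\kappa^{-1}\operatorname{av}(w_iy_i):\ 0\le w\le c,\ \operatorname{av}w_i=\kappa\big\}.$$
Return a point that lies in $\mathcal Y(c)$ for all $c\in\bigcup_\xi\mathcal C_\xi$, or $0$ if there is none. The relation $g\in\mathcal Y(c)$ is convex in $c$, so it suffices to impose it at the vertices of the polytopes $\mathcal C_\xi$. This is a linear program of bounded size.

**Four events.** Let $\xi\in\Xi$ be nearest to $\xi^*=G^\top x/\sqrt m$. Let $\tau$ be optimal for $T_q(\mu_x,\ell)$, and put $\tau'=\tau\mathbf 1\{\ell\le T/\varepsilon\}$. Markov's inequality gives $\int(1-\tau')\,d\mu_x\le q+\varepsilon$, also when $T=0$. We claim that if first $m$ and then $n$ are large enough, the following hold together with probability at least $1-1/(20D)$.

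- **(a)** For all $\xi_0,\dots,\xi_t\in\Xi$, we have $\operatorname{av}\min_jV_{\xi_j}(a_i)\ge D(\eta-2\varepsilon)$ and $\operatorname{av}|V_{\xi_0}(a_i)-W_{\xi_0}(a_i)|\le2\varepsilon$.
- **(b)** $\operatorname{av}|W_\xi(a_i)-W_x(e_i)|\le\varepsilon$.
- **(c)** $\operatorname{av}\big[(1-\tau'(y_i))W_x(e_i)\big]\le q+2\varepsilon$.
- **(d)** $\operatorname{av}\big[\tau'(y_i)W_x(e_i)\ell(y_i)\big]\le(1+\varepsilon)T$.

Event (a) follows from Lemma 2 in $\mathbb R^m$ and the law of large numbers, because $\Xi$ is finite.

For (b), each $e_i$ is standard Gaussian, and
$$\log\frac{W_\xi(a_i)}{W_x(e_i)}=\langle\xi-\xi^*,a_i\rangle+\Big(\frac{\|a_i\|}{\sqrt m}-1\Big)\langle x,e_i\rangle+\frac{\|x\|^2-\|\xi\|^2}2.$$
As $m\to\infty$, we have $\|\xi^*\|-\|x\|\to0$ and hence $\|\xi-\xi^*\|\to0$, in probability and uniformly in $d$ and $x$. Since $a_i$ is independent of $G$, all three terms tend to $0$ in the same sense. Both likelihood ratios have second moment at most $\exp(r^2)$. Their expected absolute difference therefore tends to $0$ uniformly, and Markov's inequality gives (b).

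For (c) and (d), condition on the $a_i$. Then $e_i$ and $e_j$ are standard Gaussian vectors with cross-covariance $\rho_{ij}I_d$, where $\rho_{ij}$ is the cosine of the angle between $a_i$ and $a_j$. For square-integrable $F$, the Hermite expansion gives $|\operatorname{Cov}(F(e_i),F(e_j))|\le|\rho_{ij}|\,\mathbb EF(e)^2$. The conditional means do not depend on the $a_i$, and $\mathbb E\rho_{ij}^2=1/m$ for $i\ne j$. Hence
$$\operatorname{Var}\big(\operatorname{av}F(e_i)\big)\le\big(n^{-1}+m^{-1/2}\big)\,\mathbb EF(e)^2.$$
Apply Chebyshev's inequality to $F=(1-\tau'(f))W_x$ and to $F=\tau'(f)W_x\ell(f)/T$. Their means are at most $q+\varepsilon$ and $1$, and their second moments are at most $\exp(r^2)/\varepsilon^2$. If $T=0$, then (d) is automatic. This proves the claim, uniformly in $d$, $f$, $x$ and $\ell$.

**Correctness.** By (a), the coordinatewise minimum of any $D$ vectors from the polytopes has average at least $D(\eta-2\varepsilon)-Dq'\ge\kappa$. Scaling this minimum to have average $\kappa$ shows that any $D$ of the sets $\mathcal Y(c)$ meet. By Helly's theorem, the linear program has a solution $g$.

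Put $c_i=\min\{V_\xi(a_i),\,\tau'(y_i)W_x(e_i)\}$. Events (a), (b) and (c) give $\operatorname{av}(V_\xi(a_i)-c_i)\le q+5\varepsilon$. So $c\in\mathcal C_\xi$ and $g\in\mathcal Y(c)$. By Jensen's inequality and (d),
$$\ell(g)\le\kappa^{-1}\operatorname{av}\big(c_i\ell(y_i)\big)\le(1+\varepsilon)T/\kappa\le\Lambda T.$$
Taking the largest of the constants over $t\le t_0$ completes the proof of Theorem 3. ∎

## D Proof of Optimal Certification of Squared Error

*Proof of Proposition 1.* We first show that for finitely many pairs $(x_j,y_j)$ with $\|x_j\|\le r$, and for probability weights $w_j$ with $\bar y=\sum_jw_jy_j$,
$$\sum_jw_j\|y_j-\bar y\|^2\le\Lambda_2\sum_jw_j\,\mathbb E\|f(x_j+e)-y_j\|^2.\tag{13}$$
Both sides add over output coordinates, so take $t=1$. Both are linear in $w$ on the polytope of weights with mean $\bar y$, and its vertices have at most two nonzero entries. So take two indices, with weights $w$ and $1-w$ and noise densities $\varphi_1$ and $\varphi_2$. Minimizing pointwise over the value of $f$ shows that the sum on the right of (13) is at least
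$$w(1-w)(y_1-y_2)^2\int\frac{\varphi_1\varphi_2}{w\varphi_1+(1-w)\varphi_2}.$$
The factor in front of the integral is the left side of (13). The integral is convex in $w$ and, by reflection, symmetric about $1/2$. At $w=1/2$ it equals $\exp(-h^2/2)\,\mathbb E\operatorname{sech}(hZ)$, where $h=\|x_1-x_2\|/2\le r$. This decreases in $h$, so it is at least $1/\Lambda_2$. This proves (13).

Consider the balls $\{v:\|v-y\|^2\le\Lambda_2\,\mathbb E\|f(x+e)-y\|^2\}$ with $\|x\|\le r$ and finite radius. If finitely many had no common point, the minimax theorem on the convex hull of their centers would give weights violating (13). By compactness all of them meet, and any common point defines the defense.

For the converse, let $a$ and $b$ be unit vectors in the input and output spaces, and take $f(w)=\tanh(r\langle a,w\rangle)\,b$. This is the pointwise minimizer above for the pairs $(ra,b)$ and $(-ra,-b)$ with equal weights. By symmetry, both pairs have mean squared error $1/\Lambda_2$. Since $P>1/2$, some point satisfies both guarantees. It is at distance at least $1$ from $b$ or from $-b$, so $\Lambda\ge\Lambda_2$.

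For averaging, the Cauchy–Schwarz inequality gives
$$\|\mathbb Ef(e)-y\|^2\le\mathbb E[W_x^{-1}]\;\mathbb E\big[W_x\|f-y\|^2\big]\le\exp(r^2)\,\mathbb E\|f(x+e)-y\|^2.$$
Equality holds when $\|x\|=r$ and $f=y+b/W_x$. ∎
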